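\documentclass[a4paper,preprint,pre]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\MAJ}{\mathrm{MAJ}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Boolean Formulae with Permanent Defects - Exact Thresholds for High Yield}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Boolean formulae are studied in which each gate is permanently inverted, independently, with probability $p$. For arbitrary gates of at most $k\ge3$ inputs we find the exact largest rate $p_k$ at which every function can be computed on all inputs at once, up to an overall sign, with probability arbitrarily close to one. It lies strictly below the threshold for transient noise: $p_3=1/8$, against $1/6$. Above $p_k$, only polynomials of degree at most $k$ over $\mathbb F_2$ can be computed in this sense. For odd $k$ we obtain the whole phase diagram when transient noise of rate $\epsilon$ is also present and the output is only required to have a fixed bias. The diagram is discontinuous at $\epsilon=0$, where arbitrarily weak transient noise raises the tolerable defect rate. Finally, for $\epsilon=0$ and large $k$, we ask only that the exact function be obtained with probability above $1/2$. The threshold for formulae is then $k(1-2p)^2=(\frac12+o(1))\ln k$, whereas $k(1-2p)^2\ge4$ suffices for circuits.
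\end{abstract}

\maketitle

\section{Introduction}

A logical gate can be unreliable in two ways. It may be upset now and then during operation (\emph{soft noise}), or it may have been built wrongly, in which case the same fault is present every time it is used (\emph{hard noise}). Soft errors can be averaged away by repeating a computation. A device with hard errors computes one definite function, and is of use only if that function is the intended one.

The theory of soft noise goes back to von Neumann~\cite{VN}. Pippenger~\cite{Pip} showed that formulae of bounded fan-in cannot tolerate error rates close to $1/2$. The exact threshold is $1/6$ for three-input gates~\cite{HW}, and was later found for every odd fan-in $k$~\cite{ES03} and for $k=2$~\cite{EP,Unger}. For circuits, reliable computation at error rate $\epsilon$ requires $k(1-2\epsilon)^2\ge1$~\cite{ES99}, so that circuits and formulae have the same threshold up to a constant factor in this quantity. All these results bound the error probability one input at a time. In that form the problem does not distinguish soft from hard noise.

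Mozeika, Saad and Raymond~\cite{MSR} recovered several of these thresholds as phase transitions of random formulae, and added quenched inversions of rate $p$ to the model. They found that, in the mean-field equations, hard noise replaces $1-2\epsilon$ by $(1-2p)(1-2\epsilon)$. This describes the average over all manufactured devices. It leaves open which functions a single device can be trusted to compute, and whether a designed formula can do better than a random one.

Here we determine the thresholds for a single device, allowing all formulae and all gates of bounded fan-in. There are three results.
(i)~With hard noise alone and $k\ge3$, almost every device can be made to compute a prescribed function, up to sign, exactly when $p\le p_k$ or the function has degree at most $k$ over $\mathbb F_2$. The rate $p_k$ is explicit and smaller than the soft threshold.
(ii)~For odd $k$ and any $\epsilon>0$, the critical line of~\cite{MSR} is the exact boundary for almost every device to be reliable in von Neumann's sense, again up to sign. Thus soft noise can make an intolerable defect rate tolerable.
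(iii)~With hard noise alone, if the exact function is wanted merely with probability above $1/2$, then for large $k$ formulae need $k(1-2p)^2\ge(\frac12-o(1))\ln k$. This is sharp, while for circuits a constant suffices.

Whether one fixed recursion forgets its initial state is a familiar question. It is called damage spreading in Boolean networks~\cite{DP} (see~\cite{MS} for noisy networks) and endogeny in probability theory~\cite{AB,Warren}, and is typically decided by comparing a mean sensitivity with one. In particular, Example~13 of Aldous and Bandyopadhyay~\cite{AB} treats the three-input majority recursion at small noise. Our condition $p\le p_k$ is this known criterion applied to majority trees. The main new point is that \emph{no} formula does better. The information-decay arguments used for soft noise cannot show this, since the averaged signal survives beyond $p_k$.

Section~\ref{sec:model} defines the model and section~\ref{sec:method} collects the tools. The three theorems are stated and proved in section~\ref{sec:results} and discussed in section~\ref{sec:disc}. The longer calculations are given in Appendices~\ref{app:odd}--\ref{app:large}.

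\section{Model}\label{sec:model}

Boolean values are spins $\pm1$. A \emph{formula} is a finite rooted tree. Its leaves are noiseless constants or variables, which may be repeated. Each internal node $v$ is a gate with an arbitrary Boolean function $\alpha_v$ of at most $k$ inputs, where $k\ge3$. In a \emph{circuit} the output of a gate may be used more than once. The depth of a node is its distance from the output.

Gate $v$ outputs $\xi_v\chi_v\alpha_v(\cdot)$. The defect $\xi_v$ equals $-1$ with probability $p$ and is drawn once. The upset $\chi_v$ equals $-1$ with probability $\epsilon$ and is drawn anew at each evaluation. All these signs are independent, and $p,\epsilon\in[0,\frac12]$. We put
\[
\gamma=1-2\epsilon,\qquad \theta=(1-2p)(1-2\epsilon).
\]
A formula together with its defects is a \emph{device}.

We identify a Boolean function with its multilinear extension. On $[-1,1]^k$ this takes values in $[-1,1]$ and is $1$-Lipschitz in each argument. For an input $x$, let $M_v(x)$ be the output of $v$ averaged over the upsets, and let $m_v(x)=\E M_v(x)$ be its further average over the defects. Disjoint subformulae are independent, so
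\begin{equation}\label{eq:rec}
M_v=\gamma\,\xi_v\,\alpha_v(M_{v_1},M_{v_2},\ldots),\qquad m_v=\theta\,\alpha_v(m_{v_1},m_{v_2},\ldots).
\end{equation}
The index is dropped at the output.

A device \emph{computes $f$ with margin $\Delta>0$} if there is a sign $s$ such that $s f(x)M(x)\ge\Delta$ for all $x$. The sign has to be allowed if almost all devices are to work, because the output gate is itself inverted with probability $p$. It can be found by testing the device on one input. We call $(p,\epsilon)$ \emph{tolerable} if for every $\eta>0$ there is $\Delta>0$ such that every Boolean function has a formula whose devices compute it with margin $\Delta$ with probability at least $1-\eta$.

For $p=0$ this is von Neumann's reliable computation. For $\epsilon=0$ the response $M_v$ is a random Boolean function, which we denote by $G_v$, and the requirement is that the \emph{yield} $\Pb(G=\pm f)$ can be brought arbitrarily close to one. In this case, for any input $x$,
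\begin{equation}\label{eq:exact}
\Pb(G=f)\ge\tfrac12[1+f(x)m(x)]-\Pb(G\ne\pm f).
\end{equation}

\section{Method}\label{sec:method}

\subsection{The majority map}

Let $K$ be the largest odd integer not exceeding $k$. Let $F(m)$ be the mean of the majority $\MAJ_K$ of $K$ independent spins of mean $m$. Then $F(0)=0$ and
\[
F'(m)=\frac{K}{2^{K-1}}\binom{K-1}{(K-1)/2}(1-m^2)^{(K-1)/2}.
\]
Thus $F$ is increasing and strictly concave on $[0,1]$, and $F'(0)>1$. Define $m_c\in(0,1)$, $\theta_c$ and $p_k$ by
\begin{equation}\label{eq:pk}
F'(m_c)=1,\qquad \theta_c=\frac{m_c}{F(m_c)},\qquad p_k=\frac{1-\theta_c}{2}.
\end{equation}
Concavity gives $\theta_cF'(0)>1$. One finds $p_3=1/8$, $p_5\approx0.181$ and $p_7\approx0.214$. The soft thresholds, given by $\theta F'(0)=1$, are $1/6$, $0.233$ and $0.271$. For large $k$ we have $km_c^2\sim\ln k$ and $F(m_c)\to1$, so $k(1-2p_k)^2\sim\ln k$.

The sequence $r_0=1$, $r_{j+1}=\theta F(r_j)$ is non-increasing and tends to the largest fixed point $m_*$ of $\theta F$. If $\theta F'(0)\le1$ then $m_*=0$. Otherwise $m_*>0$, and the iterates of any point of $(0,1]$ approach $m_*$ monotonically and exponentially fast, uniformly on compact sets. Moreover $m_*\ge m_c$ if and only if $\theta\ge\theta_c$, with equality only at $\theta=\theta_c$.

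A function is \emph{odd} if $\sigma(-z)=-\sigma(z)$. Every odd Boolean function of at most $k$ spins satisfies
\begin{equation}\label{eq:odd}
|\sigma(\mu)|\le F(r)\quad\text{if all }|\mu_i|\le r .
\end{equation}
Indeed, by multilinearity, sign changes and the addition of dummy arguments we may take $k$ arguments, all equal to $r$. Pairing $z$ with $-z$ shows that the mean is largest when $\sigma(z)$ has the sign of $\sum_i z_i$ wherever this sum is non-zero. The majority of the first $K$ spins has this property.

\subsection{Restoration}\label{sec:restore}

Assume $\theta F'(0)>1$. We alternate computation and restoration, as in~\cite{VN,HW,ES03}. To \emph{restore} a formula is to feed $K$ copies of it into a $\MAJ_K$ gate. This applies $\theta F$ to $f(x)m(x)$. Call a formula \emph{$\delta$-close} to $f$ if $|f(x)m(x)-m_*|\le\delta$ for all $x$. Restoration preserves this property.

Let $D\ge1$ bound the depth of some noiseless formula for $f$. Then $f$ has a noiseless formula of depth $O(D)$ made of $\MAJ_3$ gates, literals and constants. A literal or constant produced by a single noisy gate has $fm=\theta$. Next, feed three formulae that are $(m_*/12)$-close to $f_1,f_2,f_3$ into
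\[
\MAJ_3(y)=\tfrac12(y_1+y_2+y_3-y_1y_2y_3),
\]
and let $f=\MAJ_3(f_1,f_2,f_3)$. At $y_i=m_*f_i$ we have $f\,\MAJ_3(y)\ge m_*/2$, so the new formula has $fm\ge\theta m_*/4$. In both cases a bounded number of restorations makes the result $(m_*/12)$-close. Hence every $f$ has a $\delta$-close formula of depth $O(D+\log(1/\delta))$.

\subsection{Two copies with the same defects}

An argument of a gate is \emph{pivotal} if flipping it changes the output. This depends only on the other arguments. Let $(S_i,S_i')$ be independent pairs of spins, and turn $S$ into $S'$ one coordinate at a time. The number $N$ of changes of $\alpha$ along the way satisfies
\begin{equation}\label{eq:hybrid}
\Pb(\alpha(S)\ne\alpha(S'))\le\E N-\Pb(N\ge2),\qquad \E N=\sum_i\Pb(S_i\ne S_i')\,I_i ,
\end{equation}
where $I_i$ is the probability that $i$ is pivotal at step $i$. For $\MAJ_K$ with all means equal to $m$ we have $\sum_iI_i=F'(m)$.

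The converse results rest on the following lemmas. The first applies to every odd gate, with unequal input means.

\begin{lemma}\label{lem:odd}
Let $0\le\theta<\theta_c$ and $\Phi(\mu)=|\mu|+\theta_c-\theta$. There is $\Gamma=\Gamma(k,\theta)>0$ with the following property. Let $\sigma$ be an odd Boolean function of at most $k$ independent spins with means $|\mu_i|\le m_c$, and let $I_i$ be the probability that $i$ is pivotal. Unless $\sigma$ is plus or minus a single spin,
\[
\sum_iI_i\,\Phi(\mu_i)\ge\Phi(\theta\sigma(\mu))+\Gamma .
\]
\end{lemma}

The second says that, with soft noise, the response of a device is nearly determined by the averaged signals far from its output.

\begin{lemma}\label{lem:soft}
Let $0<\gamma<1$ and $L\ge1$. Run the first recursion in~(\ref{eq:rec}) twice on the gates of depth less than $L$, with the same defects and the same values at leaves of depth less than $L$. Give the nodes of depth $L$ random values $M_i$ and $M_i'$ in $[-1,1]$. Suppose that the pairs $(M_i,M_i')$ are independent of each other and of those defects, and that $|\E M_i-\E M_i'|\le\delta$. Then the two outputs satisfy
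\[
\E(M-M')^2\le C_\gamma\gamma^{2L}+4k^L\delta,\qquad C_\gamma=\frac{8}{\gamma^2(1-\gamma^2)} .
\]
\end{lemma}

The third is a form of the bound of~\cite{HW,ES03}.

\begin{lemma}\label{lem:decay}
Let $k$ be odd. If two inputs $x,y$ agree on all variables that occur at depth less than $j$, then $|m(x)-m(y)|\le2r_j$.
\end{lemma}

Lemma~\ref{lem:odd} is proved in Appendix~\ref{app:odd}, and Lemmas~\ref{lem:soft} and~\ref{lem:decay} in Appendix~\ref{app:soft}.

\section{Results}\label{sec:results}

\subsection{Hard noise}

The \emph{degree} of $f$ is its degree as a polynomial over $\mathbb F_2$, with spins read as bits.

\begin{theorem}\label{th:hard}
Let $k\ge3$ and $\epsilon=0$. Then $(p,0)$ is tolerable if and only if $p\le p_k$. More precisely:

(a) If $p\le p_k$, then for every $f$ and $0<\eta<1$ some formula has yield at least $1-\eta$. If $p<p_k$, depth $O(D+\log(1/\eta))$ suffices, where $D\ge1$ bounds the noiseless depth of $f$ and the constant depends only on $k$ and $p$.

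(b) If $p>p_k$, there is $\eta_0=\eta_0(k,p)>0$ such that every formula has yield at most $1-\eta_0$ for every $f$ of degree greater than $k$. Every $f$ of degree at most $k$ has a formula of yield one.
\end{theorem}

\subsubsection{Critical behavior of majority formulae}

Let $p\le p_k$, so that $F'(m_*)\le1$. Start from a formula with $f(x)m(x)>0$ for all $x$ and restore it $\ell$ times. Since majority is odd, $e(x)=f(x)G(x)$ obeys the same recursion as $G(x)$, and its mean tends to $m_*$. For two inputs $x,y$ let $q_\ell=\Pb(e(x)\ne e(y))$. By~(\ref{eq:hybrid}),
\begin{equation}\label{eq:q}
q_{\ell+1}\le[F'(m_*)+o(1)]\,q_\ell ,
\end{equation}
so $q_\ell\to0$ when $p<p_k$.

At $p=p_k$ we also use the term $\Pb(N\ge2)$. We have $N\ge2$ if $(S_1,S_1')=(1,-1)$, $(S_2,S_2')=(-1,1)$ and $S_3+\dots+S_K=1$. The two means have the same limit, so each of the first two events has probability $q_\ell/2+o(1)$. The third has probability bounded away from zero, as $m_*=m_c<1$. Hence $q_{\ell+1}\le q_\ell-cq_\ell^2+o(1)$ for some $c\in(0,\frac12]$. Taking the upper limit gives $q_\ell\to0$ again.

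There are finitely many inputs, so $e$ is constant with probability tending to one. This proves the first claim in~(a).

\subsubsection{Convergence rates}

Let $p<p_k$ and $u=\Pb(G\ne\pm f)$, and fix an input $x_0$. After one restoration, $e$ can be non-constant only in two cases. Either two of the $K$ copies are non-constant, or one is non-constant and is pivotal for the values of the others at $x_0$. The new value of $u$ is therefore at most
\[
F'(\E e(x_0))\,u+K^2u^2 .
\]
So there are $\kappa<1$, $u_0>0$ and $0<\delta\le m_*/12$ such that restoration multiplies $u$ by at most $\kappa$ for every $\delta$-close formula with $u\le u_0$.

Now take three formulae that are $\delta$-close to $f_1,f_2,f_3$ and have $u\le u_1$. Combine them by $\MAJ_3$ and restore $L$ times, which uses $3K^L$ copies in all. If each copy equals its $\pm f_i$, the output depends on $x$ only through $(f_1,f_2,f_3)(x)$. It is then enough to compare at most eight representative inputs. Hence
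\[
u\le3K^Lu_1+7\max_{x,y}q_L .
\]
The means start in $[\theta m_*/4,1]$, so~(\ref{eq:q}) holds uniformly. Choose $L$ so that the result is $\delta$-close and $7\max q_L\le u_0/2$, and put $u_1=u_0/(6K^L)$. Then $u\le u_0$, and a bounded number of further restorations gives $u\le u_1$.

Restored literals and constants have $u=0$. Each noiseless gate thus costs bounded depth, and $O(1+\log(1/\eta))$ final restorations complete the proof of~(a).

\subsubsection{Arbitrary gates}

A monomial of degree at most $k$ is computed up to sign by one gate acting on leaves. Parity gates combine such monomials, and their defects change only the overall sign. This gives yield one for degree at most $k$.

Call $T\subset\{\pm1\}^n$ a \emph{flat} if it is a coset of a subgroup of order $2^{k+1}$. If $f$ has degree greater than $k$, choose $k+1$ variables within one of its monomials. The $\mathbb F_2$-sum of $f$ over these variables is a non-zero polynomial in the others. Hence $\prod_{x\in T}f(x)=-1$ for some flat $T$, and~(b) follows from the next statement.

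\begin{proposition}\label{prop}
Let $\epsilon=0$ and $p>p_k$. There is $\eta_0=\eta_0(k,p)>0$ such that, for every flat $T$ with $\prod_{x\in T}f(x)=-1$, every formula satisfies $\Pb(G=\pm f\text{ on }T)\le1-\eta_0$.
\end{proposition}

The idea is that a gate with an almost certain output function cannot create a product $-1$ over $T$. It can only inherit one, and must then act as an odd function on the inputs it inherits from. Lemma~\ref{lem:odd} prevents such gates from driving the failure probability to zero.

\emph{Proof.} Restrict all functions to $T$ and fix $x_0\in T$. A leaf has product $+1$ over $T$, so we may assume that the output is a gate. For each gate $v$ choose $h_v:T\to\{\pm1\}$, with $h_v(x_0)=1$, to maximize $\Pb(G_v=\pm h_v)$. Put
\[
e_v=G_vh_v,\quad d_v=\Pb(e_v\text{ is not constant}),\quad \mu_v=\E e_v(x_0),\quad \pi_v=\prod_{x\in T}h_v(x).
\]
Note that $|\mu_v|\le\theta$. Call $v$ \emph{marked} if $\pi_v=-1$. The \emph{children} of $v$ are the gates that feed it; leaves are not counted as children.

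Because of its own defect, $e_v$ equals each of the constants $\pm1$ with probability at least $p\,2^{-|T|}$. Any prescribed pattern of constants on the children of a gate therefore has probability at least $a=(p\,2^{-|T|})^k$.

\emph{Step 1: gates with $d_v<a$.} Write $\alpha_v(x;z)$ for the gate function, with its leaves read from $x$ and its children equal to $z$. Put $\sigma(s)=\alpha_v(x_0;s)$. Let $h(x)$, $e(x)$ and $\pi$ be the vectors of the $h_i(x)$, $e_i(x)$ and $\pi_i$ over the children, with products taken coordinatewise.

Since $d_v<a$, every constant pattern $s$ must produce $\pm h_v$. Evaluating at $x_0$ fixes the sign:
\begin{equation}\label{eq:rigid}
\alpha_v(x;s\,h(x))=\sigma(s)\,h_v(x)\quad\text{for all }s\text{ and all }x\in T .
\end{equation}
It follows that $e_v(x)=\xi_v\,\sigma(e(x))$ for every realization of the defects. Call child $i$ \emph{relevant} if $\sigma$ depends on it. If $e_i$ is non-constant and the other children form a constant pattern that makes $i$ pivotal, then $e_v$ is non-constant. Thus
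\begin{equation}\label{eq:child}
d_v\ge a\,d_i\quad\text{for every relevant child }i .
\end{equation}

The gate reads at most $k$ variables directly. The subgroup defining $T$ has order $2^{k+1}$, so it contains an element $w\ne1$ that leaves these variables unchanged. Comparing~(\ref{eq:rigid}) at $x$ and $xw$ gives
\[
\sigma\big(s\,h(x)h(xw)\big)=\sigma(s)\,h_v(x)h_v(xw)\quad\text{for all }s .
\]
Applying this once for each pair $\{x,xw\}$ in $T$ gives $\sigma(s\pi)=\sigma(s)\pi_v$.

Let $W$ be the set of relevant marked children and $U$ the set of relevant unmarked ones. If $v$ is marked, we conclude that $W$ is non-empty, and that fixing the spins in $U$ to any values $s$ leaves an \emph{odd} function $\sigma_s$ of the spins in $W$.

\emph{Step 2: if $v$ is marked and $d_v<a^j$, then $|\mu_v|\le r_j$.} This is trivial for $j=0$. For $j\ge1$, inequality~(\ref{eq:child}) and induction give $|\mu_i|\le r_{j-1}$ for $i\in W$. With $s=(e_i(x_0))_{i\in U}$ we have
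\begin{equation}\label{eq:mu}
\mu_v=\E_s[\theta\,\sigma_s(\mu_W)],
\end{equation}
and~(\ref{eq:odd}) gives the claim. Since $\theta<\theta_c$, we can fix $L$ with $r_L\le m_c$.

\emph{Step 3: every marked gate satisfies $d_v\ge\tau\Phi(\mu_v)$}, where
\[
\tau=\min\{a^{L+1},\ a^2/k,\ \Gamma a^2/k^2\}.
\]
Suppose not, and take a counterexample $v$ of greatest depth. As $\Phi(\mu_v)\le\theta_c<1$, we have $d_v<\tau$, and Step~1 applies. For $i\in W$, inequality~(\ref{eq:child}), Step~2 and the choice of $v$ give
\[
d_i<\tau/a,\qquad |\mu_i|\le m_c,\qquad d_i\ge\tau\Phi(\mu_i).
\]

Let $Q(s)$ be the probability that $x\mapsto\sigma_s(e_W(x))$ is non-constant. Then $Q(s)\le k\tau/a\le a$. Let $B$ be the event that all $e_i$ with $i\in U$ are constant. The events used for~(\ref{eq:child}) are disjoint for different children. So the probability that $B$ fails and $e_v$ is non-constant is at least $a\sum_{i\in U}d_i\ge a\Pb(B^c)$. By independence of the children,
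\begin{equation}\label{eq:Q}
d_v\ge\E[\mathbf 1_BQ(s)]+a\Pb(B^c)\ge\E Q(s).
\end{equation}

We claim that $Q(s)\ge\tau\Phi(\theta\sigma_s(\mu_W))$. If $\sigma_s$ is plus or minus spin $i$, then $Q(s)=d_i\ge\tau\Phi(\mu_i)$, which suffices. Otherwise consider, for $i\in W$, the disjoint events that $e_i$ is the only non-constant function in $W$ and that $i$ is pivotal for the values at $x_0$. The $i$th event has probability at least $d_i(I_i-k\tau/a)$. Lemma~\ref{lem:odd} now gives
\[
Q(s)\ge\tau\sum_{i\in W}I_i\Phi(\mu_i)-\frac{k^2\tau^2}{a^2}
\ge\tau\Phi(\theta\sigma_s(\mu_W))+\tau\Gamma-\frac{k^2\tau^2}{a^2},
\]
and the claim follows from the choice of $\tau$. Since $\Phi$ is convex, (\ref{eq:mu}) and~(\ref{eq:Q}) give $d_v\ge\tau\Phi(\mu_v)$, a contradiction.

Finally put $\eta_0=\tau(\theta_c-\theta)<\frac12$. If $\Pb(G=\pm f\text{ on }T)>1-\eta_0$, the output gate has $h_v=\pm f$ and $d_v<\eta_0\le\tau\Phi(\mu_v)$. It is marked, which contradicts Step~3. $\square$

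\subsection{Hard and soft noise together}

\begin{theorem}\label{th:soft}
Let $k\ge3$ be odd and $\epsilon>0$. Then $(p,\epsilon)$ is tolerable if and only if
\begin{equation}\label{eq:line}
(1-2p)(1-2\epsilon)\,F'(0)>1 .
\end{equation}
If~(\ref{eq:line}) holds, depth $O(D)$ suffices, with a constant depending on $k,p,\epsilon$ and $\eta$. If it fails, then for each fixed $\Delta>0$ the probability of computing $f$ with margin $\Delta$ tends to zero, uniformly over formulae, as the number of variables on which $f$ depends grows.
\end{theorem}

For example, with three-input gates every defect rate in $(1/8,1/6)$ is intolerable at $\epsilon=0$ and tolerable for all sufficiently small $\epsilon>0$. In the proof we assume $\gamma>0$, the case $\epsilon=\frac12$ being trivial.

\subsubsection{Unordered phase}

Suppose that~(\ref{eq:line}) fails, so that $r_j\to0$. If $f$ depends on more than $k^{L+j}$ variables, one of them does not occur at depth less than $L+j$. Choose $x,y$ that differ only in this variable and have $f(x)\ne f(y)$. Lemma~\ref{lem:decay}, applied to the subformulae at depth $L$, and Lemma~\ref{lem:soft} give
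\[
\E(M(x)-M(y))^2\le C_\gamma\gamma^{2L}+8k^Lr_j .
\]
The right side can be made arbitrarily small by choosing first $L$ and then $j$. A device with margin $\Delta$ has $|M(x)-M(y)|\ge2\Delta$, so Markov's inequality proves the last claim of the theorem.

\subsubsection{Ordered phase}

Suppose that~(\ref{eq:line}) holds. On an infinite tree of $\MAJ_k$ gates, let $Z_\ell$ be the response at the root when all nodes at depth $\ell$ are given the value $m_*$. By multilinearity and $\theta F(m_*)=m_*$, this is a bounded martingale. Its limit satisfies
\begin{equation}\label{eq:Z}
Z=\gamma\,\xi\,\MAJ_k(Z^{(1)},\dots,Z^{(k)}),\qquad |Z|\le\gamma,\qquad \E Z=m_*,
\end{equation}
where the $Z^{(i)}$ are independent copies of $Z$.

We claim that $\Pb(Z=0)=0$. Suppose that $Z$ has atoms. Let $\mathcal A$ be the finite set of atoms of greatest mass, and take $z\in\mathcal A$. The polynomial $\MAJ_k$ is strictly increasing in each argument on $(-1,1)^k$. Given $\xi,Z^{(2)},\dots,Z^{(k)}$, at most one value of $Z^{(1)}$ therefore gives $Z=z$. As $z$ has greatest mass, this value must almost surely exist and lie in $\mathcal A$.

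Fix $\xi=1$. Different values of $Z^{(2)}$ require different values of $Z^{(1)}$, so $Z$ takes at most $|\mathcal A|$ values and is supported on $\mathcal A$. A maximal increasing chain in $\mathcal A^{k-1}$ requires $(k-1)(|\mathcal A|-1)+1$ different values of $Z^{(1)}$. Since $k\ge3$, this forces $|\mathcal A|=1$, and then $Z=m_*>0$. The claim follows.

We can therefore choose $\Delta>0$, independently of $f$, such that $\Pb(|Z_L|<2\Delta)\le\eta/2$ for all large $L$.

Take a formula that is $(\gamma^2/k)^L$-close to $f$, of depth $O(D+L)$, and restore it $L$ times. Fix $x$. After $\ell\le L$ restorations let $X_\ell=|f(x)M(x)-Z_\ell|$, where $Z_\ell$ uses the same defects. Lemma~\ref{lem:soft} and~(\ref{eq:rec}) give
\begin{equation}\label{eq:X}
\E X_\ell^2\le(C_\gamma+4)\gamma^{2\ell},\qquad X_{\ell+1}\le\gamma\sum_{i=1}^kX_\ell^{(i)},
\end{equation}
with independent copies on the right.

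Choose $j_0\ge2$ such that $\gamma^{j/2}\binom{j+k-1}{k-1}\le1$ for all $j>j_0$, and put $\kappa=\gamma^{1/j_0}$. There is a constant $C\ge2$ such that
\[
\E X_\ell^j\le j!\,(C\kappa^\ell)^j\quad\text{for all }j\ge1,\ \ell\le L .
\]
For $j\le j_0$, and for $\ell=0$, this follows from $X_\ell\le2$ and the first part of~(\ref{eq:X}). For $j>j_0$ it follows by induction on $\ell$. Indeed, the multinomial expansion of the second part gives
\[
\E X_{\ell+1}^j\le\gamma^j\binom{j+k-1}{k-1}j!\,(C\kappa^\ell)^j ,
\]
and $\gamma^{1/2}\le\kappa$.

Summing the moments gives $\E\exp[X_L/(2C\kappa^L)]\le2$, and so
\[
\Pb(X_L>\Delta)\le2\exp[-\Delta/(2C\kappa^L)] .
\]
The formula contains $n\le k^D$ variables. For a suitable $L=O(D)$ the last bound is at most $2^{-n}\eta/2$. With probability at least $1-\eta$ we then have $|Z_L|\ge2\Delta$ and $X_L\le\Delta$ for every $x$. Such a device computes $f$ with margin $\Delta$ and sign $\sgn Z_L$. $\square$

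\subsection{Formulae versus circuits}

We now drop both the freedom of sign and the demand for high yield. We ask only that $G=f$ with probability greater than $1/2$. This is von Neumann's criterion with ``for all inputs'' moved inside the probability.

\begin{theorem}\label{th:large}
Let $\epsilon=0$, so that $\theta=1-2p$. Fix $0<\omega<\frac12$. The following hold for all sufficiently large $k$.

(a) If $k\theta^2\le(\frac12-\omega)\ln k$, there is $n$ such that every formula has $\Pb(G=\mathrm{AND}_n)\le\frac12$.

(b) If $k\theta^2\ge(\frac12+\omega)\ln k$, every $f$ has a formula with $\Pb(G=f)\ge\frac12+\frac\theta4$.

(c) If $k\theta^2\ge4$, every $f$ has circuits with $\Pb(G=f)\ge\frac12+\frac\theta4$ and with yield arbitrarily close to one.
\end{theorem}

By the bound of~\cite{ES99}, the constant $4$ in~(c) cannot be replaced by a number below $1$. Part~(b) and the following inequality are proved in Appendix~\ref{app:large}.

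\begin{lemma}\label{lem:agree}
Let $kt^2=(\frac12-\omega)\ln k$ with $t>0$ and $k$ large, and let $0\le R\le1$. Let $(S_i,S_i')$ be at most $k$ independent pairs of spins with means $\mu_i,\mu_i'\in[-t,t]$. If $\Pb(S_i=S_i')\ge R|\mu_i-\mu_i'|/2$ for all $i$, then every Boolean function $\alpha$ satisfies
\[
\Pb(\alpha(S)=\alpha(S'))\ge Rt\,|\alpha(\mu)-\alpha(\mu')| .
\]
\end{lemma}

\subsubsection{Formulae}

In case~(a) we have $p>p_k$ for large $k$. Put $\eta_1=2^{-k-1}\eta_0$ and $L=\lceil\log_2(1/\eta_1)\rceil$. Let $x$ be the unique input with $\mathrm{AND}_n(x)=1$. For $y\ne x$ put
\[
A_v=\Pb(G_v(x)=G_v(y)),\qquad b_v=\tfrac12|m_v(x)-m_v(y)| .
\]

We use the finite unions theorem of Folkman, Rado and Sanders~\cite{GRS}. It states that, for any $c$ and $j$, every $c$-coloring of the non-empty subsets of a sufficiently large finite set admits $j$ disjoint non-empty subsets all of whose non-empty unions have the same color.

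Consider the inputs $y$ obtained from $x$ by flipping a non-empty set of variables that do not occur at depth at most $L$. There are at least $n-k^L$ such variables. We claim that, for large $n$, some such $y$ has $A_v\ge\eta_1$ at every node of depth $L$.

If not, color each flipped set by a node of depth $L$ with $A_v<\eta_1$. There are at most $k^L$ colors. The finite unions theorem with $j=k+1$ gives a flat $T\ni x$ and a single node $v$ such that $A_v<\eta_1$ for all $y\in T\setminus\{x\}$. Then $G_v=\pm\mathrm{AND}_n$ on $T$ with probability greater than $1-\eta_0$. The product of $\mathrm{AND}_n$ over $T$ is $-1$, so this contradicts Proposition~\ref{prop}.

For the $y$ just found, $A_v\ge\eta_1b_v$ at depth $L$. At a gate of smaller depth the leaves agree on $x$ and $y$ and can be absorbed into the gate function. The children have means of modulus at most $\theta\le t$. If they satisfy $A_i\ge Rb_i$ with $R\le1$, Lemma~\ref{lem:agree} gives $A_v\ge2Rb_v$. After $L$ levels the output satisfies $A\ge b$. Hence
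\[
\Pb(G(x)=1,\ G(y)=-1)\le\tfrac12(1-A+b)\le\tfrac12 ,
\]
which proves~(a).

\subsubsection{Circuits}

We use bundles of wires, in the spirit of~\cite{VN}. Let $j$ be the largest odd integer not exceeding $k/3$. Given a formula of three-input gates, replace each gate other than the output by $j$ identical gates that read the same wires. Every gate takes the majority of each incoming bundle and then applies its original function. The fan-in is at most $k$.

The members of a bundle differ only by their own defects. So the majority of a bundle is the common value multiplied by $\MAJ_j(\xi_1,\dots,\xi_j)$. These signs are independent for different bundles and do not depend on the input. Below its output gate, the circuit therefore behaves exactly as the formula would with $\theta$ replaced by $\theta'=\E\,\MAJ_j(\xi_1,\dots,\xi_j)$.

The quantity $\theta'$ increases with $\theta$. At $k\theta^2=4$ it tends, by the central limit theorem, to $\mathrm{erf}(\sqrt{2/3})=0.751\ldots>3/4$. For large $k$ the effective defect rate is thus below $p_3=1/8$, and Theorem~\ref{th:hard}(a) gives yield arbitrarily close to one.

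In that construction the output is a restoring $\MAJ_3$ gate. The means of its three inputs, multiplied by $f(x)$, tend to a value of at least $1/\sqrt3$. So the limit of $f(x)m(x)$ is at least $4\theta/(3\sqrt3)>\theta/2$, and~(\ref{eq:exact}) proves~(c). $\square$

\section{Discussion}\label{sec:disc}

Hard and soft noise enter the averaged dynamics of a formula through a single product, but they act differently on a single device. A device with hard noise alone must keep its signal, and it must also forget how that signal was produced. The second requirement fails first, at $p_k$, and no choice of gates or tree avoids this.

Soft noise supplies the missing loss of memory (Lemma~\ref{lem:soft}), and for odd $k$ it moves the boundary back to the line found in~\cite{MSR}. The discontinuity at $\epsilon=0$ is consistent with continuity for each fixed formula. With fewer than $1/(2\epsilon)$ gates, the sign of $M(x)$ is the output in the absence of upsets, so Theorem~\ref{th:hard}(b) still applies. The formulae that benefit from weak soft noise are necessarily large.

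Several questions remain. Our constant $\eta_0$ is very small, and we have not found the best yield above $p_k$. Theorem~\ref{th:soft} is restricted to odd fan-in. Theorem~\ref{th:large} is asymptotic in $k$, and its part~(b) comes with no bound on size. Finally, the separation of circuits from formulae concerns correctness on all inputs at once. It does not decide whether their thresholds agree under the usual one-input criterion, as conjectured for $k=2$ in~\cite{Unger}.

\appendix

\section{Sensitivity of odd gates}\label{app:odd}

Here we prove Lemma~\ref{lem:odd}. We first show that
\begin{equation}\label{eq:infl}
\sum_i|\mu_i|I_i\ge\theta_c|\sigma(\mu)| .
\end{equation}
By sign changes it suffices to prove $\sum_i\mu_iI_i\ge\theta_c\sigma(\mu)$ for all odd $\sigma$ and all $\mu_i\in[0,m_c]$. Both sides are affine in each $\mu_i$, because $I_i$ does not depend on $\mu_i$. We may therefore assume $\mu_i\in\{0,m_c\}$.

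Averaging over the spins of mean zero gives an odd function $\varphi$ with values in $[-1,1]$, and $\E|\partial_i\varphi|\le I_i$ for the remaining spins. Add dummy arguments so that $\varphi$ has $k$ of them. Let $J(s)=\sum_i\E_s|\partial_i\varphi|$, where all spins have mean $s=\tanh\beta$.

Each $\partial_i\varphi$ is an even function of the other spins $z\in\{\pm1\}^{k-1}$. In $J(s)$ the weight of $z$ may thus be replaced by
\[
\frac{\cosh(\beta\sum_jz_j)}{(2\cosh\beta)^{k-1}} .
\]
Also $F'(s)=F'(0)/\cosh^{K-1}\beta$. Hence $J(s)/F'(s)$ is a non-negative combination of the functions $\cosh(\beta\sum_jz_j)/\cosh^{k-K}\beta$. These are non-decreasing for $\beta\ge0$. This is clear for odd $k$, and for even $k$ it holds because $|\sum_jz_j|\ge1$. Since $\varphi(0)=0$ and $F'(m_c)=1$,
\[
\sigma(\mu)\le\int_0^{m_c}J(s)\,ds\le J(m_c)F(m_c)=\frac{m_cJ(m_c)}{\theta_c}\le\frac1{\theta_c}\sum_i\mu_iI_i .
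\]
This proves~(\ref{eq:infl}).

Next expand $\sigma$ in the orthonormal basis $\prod_{i\in A}(S_i-\mu_i)/\sqrt{1-\mu_i^2}$, with coefficients $\hat\sigma(A)$ (see~\cite{OD}). Then
\[
\sum_i(1-\mu_i^2)I_i=\sum_A|A|\,\hat\sigma(A)^2=1-\sigma(\mu)^2+\sum_{|A|\ge2}(|A|-1)\hat\sigma(A)^2 .
\]
The last sum vanishes only if $\sigma$ is an affine real function. For an odd Boolean function this means plus or minus one spin. There are finitely many other $\sigma$, and $m_c<1$, so by compactness the sum is at least some $\Gamma_0>0$ for all of them. Thus $\sum_iI_i\ge1-|\sigma(\mu)|+\Gamma_0$. Multiplying by $\theta_c-\theta$ and adding~(\ref{eq:infl}) proves the lemma, with $\Gamma=(\theta_c-\theta)\Gamma_0$.

\section{Noise averages}\label{app:soft}

\emph{Proof of Lemma~\ref{lem:soft}.} First let $\delta=0$, so that the two copies have a common mean $\mu$ at every node. Absorb all inputs with $|\mu|=1$ into the gate functions. At the other nodes put
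\[
\rho=\frac{\mathrm{Var}\,M}{1-\mu^2}\in[0,1],\qquad \tilde\rho=\frac{\mathrm{Cov}(M,M')}{1-\mu^2}\in[-1,1].
\]
Expanding a gate function in the orthonormal basis of Appendix~\ref{app:odd} gives
\[
(1-\mu^2)(1-\rho)=1-\E M^2=1-\gamma^2+\gamma^2Y,\qquad Y=\sum_A\hat\alpha(A)^2\Big(1-\prod_{i\in A}\rho_i\Big).
\]
The same identity holds with $\E MM'$ in place of $\E M^2$, with $\tilde\rho$ in place of $\rho$, and with a corresponding $\tilde Y$. Here $0\le Y\le1$ and $0\le\tilde Y\le2$.

Suppose that $1-\tilde\rho_i\le H(1-\rho_i)$ for all inputs of a gate, where $H\ge1$. This inequality passes to products. If $\tilde\rho_1\le\rho_1$, then
\[
1-\tilde\rho_1\tilde\rho_2=(1-\tilde\rho_1)+\tilde\rho_1(1-\tilde\rho_2)\le H(1-\rho_1)+\rho_1H(1-\rho_2)=H(1-\rho_1\rho_2).
\]
The case $\tilde\rho_2\le\rho_2$ is symmetric, and in the remaining case $\tilde\rho_1\tilde\rho_2\ge\rho_1\rho_2$. Hence $\tilde Y\le HY$, and at the output of the gate
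\[
\frac{1-\tilde\rho}{1-\rho}-1\le\frac{(H-1)\gamma^2Y}{1-\gamma^2+\gamma^2Y}\le\gamma^2(H-1).
\]

The ratio $(1-\tilde\rho)/(1-\rho)$ is at most $2/(1-\gamma^2)$ at every gate, and equals $1$ at a gate with no inputs left. Iterating from depth $L-1$ to the root gives
\[
\E M^2-\E MM'\le2\gamma^{2L-2}/(1-\gamma^2).
\]
Adding the same bound with the copies exchanged gives $\E(M-M')^2\le\frac12C_\gamma\gamma^{2L}$.

For $\delta>0$, replace each $M_i'$ by a convex combination of $M_i'$ and $\pm1$ whose mean is $\E M_i$. This changes $M_i'$ by at most $\delta$ in $L^1$. The output changes by at most $k^L\delta$ in $L^1$, and so by at most $2k^L\delta$ in mean square. The inequality $(x+y)^2\le2x^2+2y^2$ completes the proof. $\square$

\emph{Proof of Lemma~\ref{lem:decay}.} Write the means of a node at $x$ and $y$ as $u\pm d$. Say that the node has \emph{contrast at most $r$} if $|d|\le r(1-|u|)$. Every node has contrast at most $1$, and leaves on which $x$ and $y$ agree have contrast $0$. It suffices to show that inputs of contrast at most $r$ give an output of contrast at most $r'=\theta F(r)$, provided $r'\le r$. We may assume $r>0$.

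The two means of input $i$ are those of $u_i+d_iz_i/r\in[-1,1]$, where $z_i$ is a spin of mean $\pm r$. The means $u\pm d$ of the gate before its own noise are therefore the averages of one function $\{\pm1\}^k\to[-1,1]$ under the product laws $P_{\pm r}$. Thus
\[
|d|+r'|u|\le\tfrac12\sum_z\big|(1+r')P_r(z)-(1-r')P_{-r}(z)\big| .
\]
Since $k$ is odd and $r'\le r$, each non-zero term inside the modulus has the sign of $\sum_iz_i$. The right side therefore equals $F(r)$. Multiplying by $\theta$ gives $\theta|d|\le r'(1-\theta|u|)$, as required. $\square$

\section{Large fan-in}\label{app:large}

\subsection{Proof of Lemma~\ref{lem:agree}}

\emph{Reduction to equal inputs.} Consider independent pairs $(S_i,S_i'')$ in which both spins have mean $\mu_i$ and differ with probability $\phi_i\le(1-\mu_i^2)/2$. Such a pair arises by resampling $S_i$ with probability $\nu_i=2\phi_i/(1-\mu_i^2)$. Therefore
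\[
N(\mu,\phi):=\Pb(\alpha(S)\ne\alpha(S''))=\tfrac12\sum_A\hat\alpha(A)^2\Big[1-\prod_{i\in A}(1-\nu_i)\Big].
\]
This is non-decreasing in each $\phi_i$. By concavity in $R$ it also satisfies $N(\mu,R\phi)\ge R\,N(\mu,\phi)$.

Let $b_i=|\mu_i-\mu_i'|/2\le t$. Take $S''$ to be a conditionally independent copy of $S$ given $S'$. The pairs $(S_i,S_i'')$ are non-negatively correlated, so they have the above form. As $2w(1-w)\ge\min(w,1-w)$, the probability $\phi_i$ is at least the least error probability in guessing $S_i$ from $S_i'$. Hence
\[
\phi_i\ge\min\{\Pb(S_i=S_i'),\ \Pb(S_i\ne S_i'),\ (1-t)/2\}\ge Rb_i .
\]
If $\alpha(S)\ne\alpha(S'')$, one of these two values equals $\alpha(S')$. So $2\Pb(\alpha(S)=\alpha(S'))\ge R\,N(\mu,b)$, and likewise for $\mu'$. It remains to show, for every Boolean $\alpha$, that
\begin{equation}\label{eq:N}
N(\mu,b)+N(\mu',b)\ge4t\,[\alpha(\mu)-\alpha(\mu')].
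\end{equation}

By sign changes assume $\mu_i\ge\mu_i'$. Both sides of~(\ref{eq:N}) are affine in each pair $(\mu_i,\mu_i')$ on the triangle $-t\le\mu_i'\le\mu_i\le t$, so only its vertices need checking. At $(t,t)$ and $(-t,-t)$ the spin is never changed and has the same law in every term, so we can condition on it. After adding dummy spins, we may assume that there are $k$ spins, all with $\mu_i=t$, $\mu_i'=-t$ and $b_i=t$.

Let $P_s$ be the law of $(S,S'')$ with all means $s$ and all $\phi_i=t$. Let $\psi(s)=\E_s\alpha(S)$ and $V=|\psi(t)-\psi(-t)|$. Write $\bar N$ for the left side of~(\ref{eq:N}). We must show that $\bar N\ge4tV$.

\emph{The case $V>k^{-2}$.} Suppose a configuration has $n_+$ pairs $(1,1)$ and $n_-$ pairs $(-1,-1)$. Its probability depends on $s$ only through $(1+\tilde s)^{n_+}(1-\tilde s)^{n_-}$, where $\tilde s=s/(1-t)$. For $|s|\le t$ this factor is at most $(1+\tilde t)^{|n_+-n_-|}$, with $\tilde t=t/(1-t)$. Hence, pointwise,
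\[
P_s\le\Lambda(P_t+P_{-t}),\qquad \Lambda=(1-\tilde t^{\,2})^{-k/2}=k^{1/4-\omega/2+o(1)} .
\]
Let $X=\sum_i(S_i-S_i'')$. Exchangeability of $S$ and $S''$, together with $\E_s[S_i-S_i''\mid S]=2t(S_i-s)/(1-s^2)$, gives
\[
\E_s[(\alpha(S)-\alpha(S''))X]=4t\,\psi'(s).
\]
The terms of $X$ are independent, centered and bounded by $2$, with variance $4t$. By Bernstein's inequality, $|X|$ exceeds $w=\sqrt{kt}\,\ln k$ with probability at most $k^{-10}$. Therefore
\[
V\le2t\max_{|s|\le t}|\psi'(s)|\le w\Lambda\bar N+2k^{-9}.
\]
So $\bar N\ge V/(2w\Lambda)$. This is at least $4tV$, because $tw\Lambda=k^{-\omega/2+o(1)}$.

\emph{The case $V\le k^{-2}$.} We use small-set expansion, a standard consequence of the logarithmic Sobolev inequality for two-point spaces and its tensorization~\cite{DSC,OD}. It states that there is an absolute constant $c>0$ with the following property. If independent spins of mean $|s|\le\frac12$ are each resampled with probability $\nu$, then every set $E$ satisfies
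\[
\Pb(S\in E,\ S''\in E)\le\Pb(S\in E)^{1+c\nu}.
\]

Let $E$ be a level set of $\alpha$ with $P_t(S\in E)\le\frac12$. Let $y$ be the larger of the two probabilities $P_{\pm t}(S\in E)$. Then $V/2\le y\le2/3$. Since $\nu\ge t$, we get $\bar N\ge2y(1-y^{ct})$. This function is concave in $y$, so it suffices to check the endpoints. At $y=2/3$ it is of order $t$, which exceeds $4tV$. At $y=V/2$ it is at least $V(1-k^{-2ct})\ge cVt\ln k\ge4tV$ for large $k$. $\square$

\subsection{Proof of Theorem~\ref{th:large}(b)}

Since $k\theta^2\to\infty$, Hoeffding's inequality gives $F((1-\zeta)\theta)\to1$ for every fixed $\zeta\in(0,1)$. Hence $m_*=(1-o(1))\theta$. If $p\le p_k$, the construction for Theorem~\ref{th:hard}(a) and~(\ref{eq:exact}) give the result. Constant functions need only one gate.

So let $f$ be non-constant and $p>p_k$. Replacing $k$ by $K$, we may assume that $k$ is odd and that $\lambda=k\theta^2$ lies between $\frac12(1+\omega)\ln k$ and $2\ln k$. Fix $\zeta,c\in(0,\frac18)$ with $(1-2\zeta)^2(1+\omega)\ge1+8c$. Then
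\begin{equation}\label{eq:lam}
e^{-(1-2\zeta)^2\lambda/2}\le k^{-1/4-2c}.
\end{equation}

A sum $\Sigma$ of $k-1$ or $k$ independent spins, with means of modulus at most $\frac12$, satisfies
\begin{equation}\label{eq:local}
\Pb(\Sigma=\E\Sigma+z)\le Ck^{-1/2}e^{-z^2/(2k)} .
\end{equation}
To see this, tilt the law by $e^{z\Sigma/k}$ and apply Hoeffding's lemma. We may assume $|z|\le2k$, so the tilted means stay away from $\pm1$, and the tilted sum has point probabilities $O(k^{-1/2})$.

Call a formula \emph{strong} if $(1-\zeta)\theta\le f(x)m(x)\le\theta$ for all $x$. Section~\ref{sec:restore} supplies one. Define
\[
\alpha_\pm(S)=\sgn\Big[\sum_iS_i\mp(1-2\zeta)k\theta\Big],\qquad \sgn0=1 .
\]
By Hoeffding's inequality, feeding $k$ copies of a strong formula into $\alpha_+$, $\alpha_-$ or $\MAJ_k$ gives a strong formula.

\emph{First stage.} Apply layers of $\alpha_+$ and $\alpha_-$ alternately. Let $f(x)=f(x')$. By~(\ref{eq:hybrid}) and~(\ref{eq:local}), each layer multiplies $\Pb(G(x)\ne G(x'))$ by at most $C\sqrt k$. In one layer of each pair, the pivotal value of the sum is at distance at least $(2-4\zeta)k\theta$ from its mean. By~(\ref{eq:lam}) the factor there is at most $C\sqrt k\,k^{-1-8c}$. The product of the two factors is $C^2k^{-8c}<\frac12$. With enough layers, $G$ is constant on each of the sets $f^{-1}(\pm1)$ with probability as close to one as we wish.

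\emph{Second stage.} Now apply $\MAJ_k$ layers. Fix $x,y$ with $f(x)\ne f(y)$, and put $e=fG$ and $q=\Pb(e(x)\ne e(y))$. After one layer, Hoeffding's inequality and~(\ref{eq:lam}) give $q\le k^{-1/4}$.

Suppose that $q\le k^{-\beta}$ with $\frac14\le\beta\le\frac34$. At the next gate let $X=\sum_i[e_i(x)-e_i(y)]$. Each term contains the independent factor $\xi_i$, so $|\E X|\le2k\theta q$. Put $w=k^{(1-\beta)/2}\ln k$. Then $|\E X|=o(w)$ and $w=o(k\theta)$, and Bernstein's inequality gives $\Pb(|X|>w)\le k^{-10}$.

The two outputs can differ only if $|\sum_ie_i(x)|\le|X|$. By~(\ref{eq:local}) and~(\ref{eq:lam}), the new value of $q$ is at most
\[
O(wk^{-1/2})\,k^{-1/4-2c}+k^{-10}\le k^{-(\beta/2+1/4+c)} .
\]
The exponent increases towards $\frac12+2c<\frac34$. After a bounded number of layers, therefore, $q\le k^{-1/2-c}=o(\theta)$.

Each of these layers multiplies the failure probability of the first stage by at most $k$. Making the first stage long enough gives $\Pb(G\ne\pm f)=o(\theta)$. By~(\ref{eq:exact}),
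\[
\Pb(G=f)\ge\tfrac12+\tfrac12(1-\zeta)\theta-o(\theta)\ge\tfrac12+\tfrac\theta4 .\qquad\square
\]

\end{document}
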